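\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dn}{{\downarrow}}
\begin{document}

\title{Sums of quasi-concave functions on convex geometries and chain systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $F$ on a set system is \textit{quasi-concave} if $F(Z)\geq\min\{F(X),F(Y)\}$ whenever $Z$ is a minimal feasible set containing the feasible sets $X$ and $Y$. Kempner and Levit showed that on a convex geometry these are exactly the minima of monotone linkage functions over extreme points.

A sum of quasi-concave functions need not be quasi-concave, and we ask how many summands it takes to obtain every set function. On a convex geometry the answer is exactly the largest number of extreme points of a feasible set, that is, the VC-dimension. It can be $2$ while the convex dimension is arbitrarily large.

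Convex geometries are characterized by three conditions: feasibility of the empty set and the ground set, the chain property, and the heritage property. If any one of them is dropped, the number of summands becomes unbounded, even when each feasible set has at most three maximal proper feasible subsets. Without heritage it can be of order $2^{n}/\sqrt{n}$ on $n$ elements, the largest order possible for any set system.
\end{abstract}

\section{Preliminaries}

Quasi-concave set functions arose from the monotone systems of Mullat \cite{Mullat}. Their representation by monotone linkage functions was found by Malishevski \cite{Malishevski} for the family of all subsets, and was carried over to antimatroids \cite{LK} and chain systems \cite{KL} by Kempner and Levit. These results describe a single quasi-concave function. Here we take such functions as building blocks, and determine how many of them must be added to produce an arbitrary set function.

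Sums of quasi-convex or unimodal functions have been studied on continuous domains \cite{Zaffaroni},\cite{Govc}. We are not aware of earlier work on the question for set systems. The closest result is the representation of a convex geometry by linear orders \cite{AM},\cite{EJ},\cite{ES}. As explained in the next section, it bounds the number of summands by the convex dimension. Our main theorem replaces this bound by the exact value, which may be smaller by an arbitrarily large factor.

Throughout, $(E,\F)$ is a set system with $|E|=n$, and the members of $\F\subseteq2^{E}$ are called \textit{feasible}. We assume that $\varnothing\in\F$ and $\F\neq\{\varnothing\}$. The symbol $\subset$ denotes proper inclusion, and braces around single elements are often omitted. A \textit{cover} of $S\subseteq E$ is a minimal feasible superset of $S$.

\begin{definition}
\cite{KL} A function $F:\F\rightarrow\mathbf{R}$ is quasi-concave if $F(Z)\geq\min\{F(X),F(Y)\}$ for all $X,Y\in\F$ and every cover $Z$ of $X\cup Y$.
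\end{definition}

Note that this puts no restriction on $F(\varnothing)$.

\begin{definition}
A facet of a feasible set $X$ is a maximal proper feasible subset of $X$. The degree $d(\F)$ is the largest number of facets of a feasible set.
\end{definition}

The \textit{extreme points} of $X\in\F$ form the set $ex(X)=\{x\in X:X-x\in\F\}$.

\begin{definition}
A set system has the chain property, or is a chain system, if $ex(X)\nsubseteq A$ for all feasible $A\subset X$. It has the heritage property if $ex(X)\cap A\subseteq ex(A)$ for all feasible $A\subset X$.
\end{definition}

In a chain system the facets of $X$ are the sets $X-x$ with $x\in ex(X)$, and so $d(\F)=\max_{X\in\F}|ex(X)|$.

A \textit{closure space} is a set system that contains $E$ and is closed under intersection. Every closure space has the heritage property, and each $S\subseteq E$ has a unique cover $\tau(S)$ in it. A \textit{convex geometry} is a closure space in which every feasible set other than $E$ can be enlarged by one element to a feasible set. The degree of a convex geometry equals its VC-dimension \cite[Theorem 3.3]{KT}.

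A \textit{monotone linkage function} is a map $\pi:E\times2^{E}\rightarrow\mathbf{R}$ that is non-decreasing in its second argument. For non-empty feasible sets of a chain system put
\[
F_{\pi}(X)=\min_{x\in ex(X)}\pi(x,X).
\]
We use the following results.

\begin{theorem}
\label{known}\cite[Proposition 1.11, Theorems 2.5 and 2.6]{KL}

$(i)$ A set system is a convex geometry if and only if it contains $\varnothing$ and $E$, has the chain property, and has the heritage property.

$(ii)$ On a chain system with the heritage property, a function is quasi-concave if and only if it agrees with some $F_{\pi}$ on all non-empty feasible sets.
\end{theorem}

An \textit{ideal} of a set system $\mathcal{G}$ is a subfamily $\F$ such that $A\in\mathcal{G}$ and $A\subseteq X\in\F$ imply $A\in\F$. An ideal of a convex geometry keeps the chain and heritage properties, and its sets keep their extreme points. For instance, every hereditary system is an ideal of $2^{E}$.

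The \textit{convex dimension} of a convex geometry is the least number of maximal chains such that every feasible set is an intersection of members of these chains. The following family, studied by Knauer and Trotter \cite{KT}, separates this number from the degree.

\begin{example}
\label{exP}For $1\leq r<m$, let $\mathcal{P}(r,m)$ consist of the sets $I\cup A$, where $I$ is a possibly empty initial segment of $\{1,\dots,m\}$ and $A\subseteq\{1,\dots,m\}$ has at most $r$ elements. If $I\subseteq I'$, then
\begin{equation}
(I\cup A)\cap(I'\cup A')=I\cup\big(A\cap(I'\cup A')\big).\label{inter}
\end{equation}
Adding the first missing element preserves feasibility, so this is a convex geometry. An extreme point of $X$ is followed by at most $r$ elements of $X$. Hence the degree is at most $r+1$.

On the other hand, all larger feasible supersets of an $r$-subset of $\{2,\dots,m\}$ contain $1$. No such $r$-subset is an intersection of other feasible sets, and therefore the convex dimension is at least $\binom{m-1}{r}$.
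\end{example}

\section{Main results}

This section is devoted to the following parameter.

\begin{definition}
The number $q(\F)$ is the least $k$ such that every function $F:\F\rightarrow\mathbf{R}$ is a sum of $k$ quasi-concave functions.
\end{definition}

We start with a test that looks at one feasible set at a time. For chain systems it is implicit in the proof of \cite[Theorem 2.5]{KL}.

\begin{proposition}
\label{test}A function $F$ is quasi-concave if and only if every non-empty $X\in\F$ has a facet that contains all feasible $A\subset X$ with $F(A)>F(X)$.
\end{proposition}

\begin{proof}
Let $F$ be quasi-concave, and let $A_{1},\dots,A_{m}$ be the feasible subsets of $X$ with value greater than $F(X)$. If there are none, any facet will do. Otherwise put $B_{1}=A_{1}$, and let $B_{j}$ be a cover of $B_{j-1}\cup A_{j}$ contained in $X$. By induction $F(B_{j})>F(X)$. Hence $B_{m}\neq X$, and we take a facet of $X$ containing $B_{m}$.

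Conversely, let $Z$ be a cover of $A\cup B$, where $A,B\in\F$. We may assume that $Z$ differs from $A$ and $B$. No facet of $Z$ contains both sets, so one of them has value at most $F(Z)$.
\end{proof}

We call a facet as in Proposition \ref{test} \textit{dominant} for $F$. A function $P$ is \textit{strictly quasi-concave} if every non-empty $X\in\F$ has a facet that contains all feasible $A\subset X$ with $P(A)\geq P(X)$.

The next proposition shows that strictly decreasing functions are the hardest to decompose. Its last step is the familiar device of adding a large multiple of a function that satisfies the required inequalities strictly.

\begin{proposition}
\label{crit}The following statements are equivalent:

$(i)$ $q(\F)\leq k$;

$(ii)$ some strictly decreasing function is a sum of $k$ quasi-concave functions;

$(iii)$ there are strictly quasi-concave functions $P_{1},\dots,P_{k}$ with sum zero.
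\end{proposition}

\begin{proof}
Clearly $(i)$ implies $(ii)$. Let $G=F_{1}+\dots+F_{k}$ be as in $(ii)$, and put $P_{i}=F_{i}-G/k$. If $A\subset X$ and $P_{i}(A)\geq P_{i}(X)$, then $F_{i}(A)>F_{i}(X)$. Thus $(iii)$ follows from Proposition \ref{test}.

Assume $(iii)$. After scaling, distinct values of each $P_{i}$ differ by at least $1$. Given $F$, define
\begin{equation}
F_{i}=\frac{1}{k}\big(F+(\max F-\min F)\,P_{i}\big).\label{summands}
\end{equation}
These functions add up to $F$. Moreover, $P_{i}(A)<P_{i}(X)$ implies $F_{i}(A)\leq F_{i}(X)$. Hence each $F_{i}$ is quasi-concave by Proposition \ref{test}.
\end{proof}

For lower bounds we need only one consequence of $(ii)$. Call a tuple $(F_{1},\dots,F_{k})$ of quasi-concave functions \textit{reversing} if for all feasible $A\subset X$ there is an $i$ with $F_{i}(A)>F_{i}(X)$. If $q(\F)\leq k$, then a reversing $k$-tuple exists.

\begin{proposition}
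\label{bounds}For every set system, $d(\F)\leq q(\F)\leq\binom{n}{\lfloor n/2\rfloor}$.
\end{proposition}

\begin{proof}
A quasi-concave function exceeds its value at $X$ on at most one facet of $X$. So a reversing tuple has at least $d(\F)$ members.

By the theorems of Sperner and Dilworth, $\F$ can be partitioned into $w\leq\binom{n}{\lfloor n/2\rfloor}$ chains. Given $F$, let $F_{j}$ equal $F-\min F$ on the $j$-th chain and zero elsewhere. The sets $A\subset X$ with $F_{j}(A)>F_{j}(X)$ belong to this chain, so they lie in one facet of $X$. Thus $F$ is the sum of the quasi-concave functions $F_{j}+(\min F)/w$.
\end{proof}

Consider what the representation by linear orders gives for a convex geometry. Each maximal chain defines a non-increasing quasi-concave function, namely minus the size of its smallest member containing $X$. If every feasible set is an intersection of members of $k$ chains, then the sum of the corresponding $k$ functions is strictly decreasing. By Proposition \ref{crit}, $q(\F)$ is at most the convex dimension.

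Non-increasing summands cannot do better. Indeed, each non-empty upper level set of a non-increasing quasi-concave function consists of all feasible subsets of one feasible set, and these largest sets form a chain. Take $k$ such functions, and let $X'$ be the intersection of all members of their chains that contain $X$. None of the functions is smaller at $X'$ than at $X$. If their sum is strictly decreasing, then $X'=X$, and $k$ is at least the convex dimension.

Without monotonicity, however, the lower bound of Proposition \ref{bounds} is attained.

\begin{theorem}
\label{main}Let $\F$ be a convex geometry, or an ideal of a convex geometry, and let $d=\max_{X\in\F}|ex(X)|$. Then $q(\F)=d$. Equivalently, $d$ is the least number such that every function $F$ on $\F$ has a representation
\[
F(X)=\sum_{i=1}^{d}\ \min_{x\in ex(X)}\pi_{i}(x,X),\qquad\varnothing\neq X\in\F,
\]
with monotone linkage functions $\pi_{1},\dots,\pi_{d}$.
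\end{theorem}

\begin{proof}
The two formulations are equivalent by Theorem \ref{known}$(ii)$. By Propositions \ref{crit} and \ref{bounds}, it suffices to construct $d$ strictly quasi-concave functions with sum zero.

Let $\F$ be an ideal of the convex geometry $(E,\mathcal{G})$ with closure operator $\tau$. For each $S\subseteq E$ fix a chain
\[
\tau(S)=C_{0}^{S}\subset C_{1}^{S}\subset\dots\subset E
\]
in $\mathcal{G}$ that grows by one element at each step.

We encode a set $X\in\F$ by integers $\rho_{1}(X),\dots,\rho_{d}(X)$ between $0$ and $n$. Start with $S=\varnothing$. At step $t$ put
\[
\rho_{t}(X)=\min\{j:X\subseteq C_{j}^{S}\}.
\]
If this number $j$ is positive, let $x_{t}$ be the element of $C_{j}^{S}-C_{j-1}^{S}$, and add it to $S$. If it is zero, leave $x_{t}$ undefined and keep $S$. In the latter case $X=\tau(S)$, and the same happens at all later steps.

Whenever $x_{t}$ is defined, it belongs to $X$, it is not in the previous $S$, and
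\[
X-x_{t}=X\cap C_{j-1}^{S}\in\mathcal{G}.
\]
So the points $x_{t}$ are distinct extreme points of $X$. After $d$ steps we have $X=\tau(S)$, since otherwise one more step would produce a $(d+1)$-st extreme point.

Now let $A\subset X$ be feasible. As $X$ is the closure of the points $x_{t}$, one of them is missing from $A$. Let $s$ be the least index with $x_{s}\notin A$. We claim that
\begin{equation}
\rho_{t}(A)=\rho_{t}(X)\ \text{ for }t<s,\qquad\rho_{s}(A)<\rho_{s}(X).\label{lex}
\end{equation}
Suppose that the procedures for $A$ and $X$ have the same set $S$ before step $t\leq s$, and let $j=\rho_{t}(X)$. Then $A\subseteq C_{j}^{S}$. If $t<s$, then $x_{t}\in A$, so $\rho_{t}(A)=j$ and both procedures add $x_{t}$ to $S$. If $t=s$, then $A\subseteq C_{j-1}^{S}$. This proves (\ref{lex}).

Put $M=dn+1$, and for $i=1,\dots,d$ define
\[
P_{i}(X)=\sum_{t\neq i}M^{d-t}\rho_{t}(X)-(d-1)M^{d-i}\rho_{i}(X).
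\]
The sum of these functions is zero. If $A\subset X$ and the index $s$ in (\ref{lex}) differs from $i$, then
\[
P_{i}(X)-P_{i}(A)\geq M^{d-s}-dn\sum_{t=s+1}^{d}M^{d-t}=1.
\]
Hence $P_{i}(A)\geq P_{i}(X)$ is possible only if $s=i$, that is, only if $x_{i}$ is defined and $A$ lies in the facet $X-x_{i}$. Therefore each $P_{i}$ is strictly quasi-concave.
\end{proof}

Thus, the summands are given explicitly by (\ref{summands}), with integer functions $P_{i}$ that depend on the set system alone. On $2^{E}$ exactly $n$ summands are needed, on a matroid their number is the rank, and on the subtrees of a tree with at least two vertices it is the number of leaves.

\begin{example}
The non-empty members of $\mathcal{P}(1,m)$ are the sets $\{1,\dots,i\}\cup j$ with $0\leq i<j\leq m$. With the natural choice of chains such a set has the code $(j,i)$, and $P_{2}=-P_{1}=Mj-i$. So two summands suffice for every function, although the convex dimension is at least $m-1$ and the order dimension tends to infinity \cite[Theorem 1.5]{KT}.
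\end{example}

A particular function $F$ needs at least as many summands as a set $X$ has facets with value greater than $F(X)$. Theorem \ref{main} says that this count is exact for the hardest functions. For other functions it may fail to be exact.

\begin{example}
Let $E$ be the union of three disjoint pairs $\{a_{j},b_{j}\}$, with indices modulo $3$, and let $\F=2^{E}$. Put $F(X)=0$ if $X$ contains one of the pairs, and $F(X)=1$ otherwise. Each set has at most two facets with a larger value. Suppose that $F=F_{1}+F_{2}$ with quasi-concave summands.

We may name the elements of each pair so that $F_{1}(a_{j})>F_{1}(\{a_{j},b_{j}\})$ and $F_{2}(b_{j})>F_{2}(\{a_{j},b_{j}\})$. Then $F_{1}(a_{j})+F_{2}(b_{j})>0$. At $X=\{a_{j-1},a_{j},b_{j},b_{j+1}\}$, the dominant facets of $F_{1}$ and $F_{2}$ are $X-a_{j}$ and $X-b_{j}$ in some order. If they came in this order, we would have $F_{1}(a_{j})+F_{2}(b_{j})\leq F(X)=0$. So they come in the opposite order, and
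\[
F_{1}(\{a_{j-1},b_{j}\})+F_{2}(\{a_{j},b_{j+1}\})\leq F(X)=0.
\]
Summing over $j$ gives $3\leq0$, a contradiction.
\end{example}

Which of the three conditions in Theorem \ref{known}$(i)$ are needed to bound $q$ in terms of the degree? We show that each of them is, beginning with heritage.

\begin{theorem}
\label{noher}For $1\leq r<n-2$ there is a chain system on $n$ elements, containing $\varnothing$ and $E$, such that
\[
d(\F)\leq r+1\qquad\text{and}\qquad q(\F)\geq\binom{n-2}{r}.
\]
\end{theorem}

\begin{proof}
Let $N=\{1,\dots,n-2\}$, $E=N\cup\{y,z\}$ and $\mathcal{G}=\mathcal{P}(r,n-2)$. Let $\F$ consist of $E$, the subsets of $N$ of size at most $r$, and the sets $G\cup y$ and $G\cup z$ with $G\in\mathcal{G}$.

To check the chain property, take feasible $A\subset X$. The case $X\subseteq N$ is clear. If $X=E$, then $A$ misses $y$ or $z$, and both are extreme. By symmetry it remains to consider $X=G\cup y$. Here $A\cap N\in\mathcal{G}$. If $A\cap N\neq G$, we use the chain property of $\mathcal{G}$. Otherwise $A=G$, and $y$ is extreme.

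The set $E$ has two extreme points. Any other feasible set either has at most $r+1$ elements, or has the same extreme points as its intersection with $N$ has in $\mathcal{G}$. By Example \ref{exP}, $d(\F)\leq r+1$.

Let $A$ and $B$ be distinct $r$-subsets of $N$, and let $T$ be the closure of $A\cup B$ in $\mathcal{G}$. Since $|A\cup B|>r$, both $T\cup y$ and $T\cup z$ are covers of $A\cup B$. The only cover of their union is $E$. So every quasi-concave $F$ satisfies
\[
F(E)\geq\min\{F(T\cup y),F(T\cup z)\}\geq\min\{F(A),F(B)\}.
\]
Hence $F$ exceeds $F(E)$ on at most one $r$-subset of $N$, and a reversing tuple has at least $\binom{n-2}{r}$ members.
\end{proof}

For $r=1$ we obtain $d(\F)=2$ and $q(\F)\geq n-2$. For $r=\lfloor n/2\rfloor-1$ we obtain $q(\F)\geq\frac{1}{4}\binom{n}{\lfloor n/2\rfloor}$, which matches the upper bound of Proposition \ref{bounds} within a factor of $4$.

Next we give up the feasibility of $E$. The duality of Theorem \ref{known}$(ii)$ remains valid, and the feasible subsets of each feasible set still form a convex geometry. Nevertheless, the decompositions on these geometries cannot be made to agree. The use of monotone subsequences below is borrowed from lower bounds for the order dimension, see \cite{Spencer}.

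\begin{theorem}
\label{notop}For every $k$ there is a chain system with the heritage property such that $d(\F)\leq3$ and $q(\F)>k$.
\end{theorem}

\begin{proof}
Let $V$ be a set of $(2k+4)^{2^{k}}$ \textit{vertices}. For each pair $p\subset V$ introduce a \textit{midpoint} $m_{p}$ and one more element $z_{p}$, and put $B_{p}=p\cup m_{p}$. Let $\mathcal{B}$ consist of all subsets of the sets $B_{p}$, except the pairs $p$ themselves.

For each $p$, let $U_{p}$ consist of all vertices and all midpoints other than $m_{p}$. Order $U_{p}$ linearly, with the midpoints first and the two vertices of $p$ last. Let $\mathcal{H}_{p}$ consist of the sets $I\cup A$, where $I$ is a possibly empty initial segment of $U_{p}$ and $A\in\mathcal{B}$, $A\subseteq U_{p}$. Define
\[
\F=\mathcal{B}\cup\bigcup_{p}\{H\cup z_{p}:H\in\mathcal{H}_{p}\},\qquad X_{p}=U_{p}\cup z_{p}.
\]

We first show that the feasible subsets of $X_{p}$ form a convex geometry on $X_{p}$. If $H=I\cup A\in\mathcal{H}_{p}$ contains a pair of vertices $p'\neq p$, then it contains $m_{p'}$, because either $I$ contains a vertex or $A=B_{p'}$. Consequently, the intersection of $H$ with a member of $\mathcal{B}$ inside $U_{p}$ belongs to $\mathcal{B}$. Together with (\ref{inter}), this gives closure under intersection. A member of $\mathcal{B}$ inside $U_{p}$ can be enlarged by $z_{p}$, and a set $H\cup z_{p}\neq X_{p}$ can be enlarged by the first element of $U_{p}-H$. This proves the assertion. Every feasible set lies in some $X_{p}$, so $\F$ has the chain and heritage properties.

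Now we count extreme points. A member of $\mathcal{B}$ has at most two. Let $x\in H$ be extreme in $H\cup z_{p}$, and write $H-x=I\cup A$. The segment $I$ precedes $x$, so all elements of $H$ after $x$ lie in $A$. Thus $x$ is among the last four elements of $H$. If it is the fourth from the end, then the last three form some $B_{p'}$. But when $H$ ends with $B_{p'}$, the midpoint $m_{p'}$ is not extreme, since no member of $\mathcal{B}$ contains $p'$ without $m_{p'}$. So at most three points of $H$ are extreme. The point $z_{p}$ is extreme only if $H\in\mathcal{B}$, and then at most two points of $H$ are. Hence $d(\F)\leq3$. No member of $\mathcal{B}$ inside $U_{p}$ contains $p$, so the same argument gives
\begin{equation}
ex(X_{p})\subseteq p.\label{exX}
\end{equation}

Suppose that $(F_{1},\dots,F_{k})$ is reversing. For each vertex $v$ and each $i$, choose a pair $p_{i}(v)$ that maximizes $F_{i}(B_{p})$ among the pairs $p$ containing $v$, and denote the maximum by $\mu_{i}(v)$. By the Erd\H{o}s--Szekeres theorem, every real sequence of length $\ell^{2}$ has a weakly monotone subsequence of length $\ell$. Applying this $k$ times, we find distinct vertices $v_{0},\dots,v_{2k+3}$ along which every $\mu_{i}$ is weakly monotone.

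Since $k(2k+2)<\binom{2k+2}{2}$, there is a pair $p=\{s,t\}\subseteq\{v_{1},\dots,v_{2k+2}\}$ that differs from all $p_{i}(s)$ and all $p_{i}(t)$. Then $X_{p}$ contains $B_{p_{i}(s)}$ and $B_{p_{i}(t)}$, as well as $B=B_{\{v_{0},v_{2k+3}\}}$. By (\ref{exX}), a dominant facet of $X_{p}$ for $F_{i}$ misses $s$ or $t$. Therefore, for every $i$,
\[
F_{i}(X_{p})\geq\min\{\mu_{i}(s),\mu_{i}(t)\}\geq\min\{\mu_{i}(v_{0}),\mu_{i}(v_{2k+3})\}\geq F_{i}(B).
\]
As $B\subset X_{p}$, the tuple is not reversing.
\end{proof}

It remains to drop the chain property. We consider closure spaces, which satisfy the other two conditions. Here the behaviour changes between degrees two and three.

\begin{theorem}
\label{nochain}$(i)$ Every closure space with $d(\F)\leq2$ satisfies $q(\F)=d(\F)$.

$(ii)$ For every $k$ there is a closure space with $d(\F)\leq3$ and $q(\F)>k$.
\end{theorem}

\begin{proof}
A closure space is a lattice under inclusion. Conversely, a finite lattice becomes a closure space when each element $x$ is replaced by the set of elements $a\leq x$ other than the least one. So we work with lattices. Facets are then lower neighbours, and we write $\dn x=\{a:a\leq x\}$.

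$(i)$ If $d(\F)=1$, every function is quasi-concave. For degree two, call $u$ \textit{balanced} if both $u$ and $-u$ are strictly quasi-concave. By Propositions \ref{crit} and \ref{bounds}, it is enough to find a balanced function. We prove a stronger statement by induction on the size of a lattice $L$ of degree at most two: for every $w\in L$ and every real $c$, each balanced function on $\dn w$ has a balanced extension to $L$ whose new values all exceed $c$.

We may assume that $w$ is not the top element $x$. Take a facet $y_{1}\geq w$ of $x$, and extend $u$ to $\dn y_{1}$ with new values above $c$. Choose $u(x)$ greater than $c$ and greater than all values on $\dn y_{1}$. If $x$ has no other facet, we are done. If it has a second facet $y_{2}$, extend $u$ from $\dn y_{1}\cap\dn y_{2}=\dn(y_{1}\wedge y_{2})$ to $\dn y_{2}$ with new values above $u(x)$. Now every $a<x$ with $u(a)\geq u(x)$ lies in $\dn y_{2}$, and every $a<x$ with $u(a)\leq u(x)$ lies in $\dn y_{1}$. So $u$ is balanced. Taking for $w$ the least element completes the proof of $(i)$.

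$(ii)$ We use the following \textit{gluing} operation. Suppose that two finite meet-semilattices intersect in a common principal ideal $\dn w$. Their union, ordered by the union of the two orders, is a meet-semilattice, in which elements $a,b$ from different parts have the meet $(a\wedge w)\wedge(b\wedge w)$. Both parts are ideals of the union, so no element gains facets. Adding a new top turns the union into a lattice.

Let $L$ be a lattice with a chain $w_{0}<\dots<w_{m}$ ending at its top, and let $L$ be a proper ideal of a lattice $K$. Say that a function $F$ on $K$ is \textit{pinned} along this chain if for each $t=1,\dots,m$ there is an $a\in L$ such that
\begin{equation}
a\leq w_{t},\qquad a\nleq w_{t-1},\qquad F(a)>F(b)\ \text{ for all }b\in K-L.\label{pin}
\end{equation}
Put $\ell_{0}=1$ and $\ell_{r}=r\ell_{r-1}+1$. We prove the following claim by induction on $r=0,\dots,k$.

\smallskip
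\textit{If $m=\ell_{r}$, then for every such $L$ and chain, $K$ can be chosen so that the elements of $K-L$ have at most three facets, and every reversing $k$-tuple on $K$ has fewer than $k-r$ pinned members.}
\smallskip

For $r=k$ the claim says that $K$ has no reversing $k$-tuple at all. Taking $L$ to be a chain then gives $(ii)$.

Let $r=0$. Add to $L$ an element $v$ with the single facet $w_{0}$, and a top $x$ with facets $v$ and $w_{1}$. In a reversing tuple some $F_{i}$ has $F_{i}(v)>F_{i}(x)$, so its dominant facet at $x$ is $v$. An element $a$ as in (\ref{pin}) would lie below $v$, and hence below $w_{0}$. So $F_{i}$ is not pinned.

Let $r\geq1$. Form a lattice $N$ by adding to $\dn w_{m-1}$ a chain $v_{0}<\dots<v_{m-1}$, where an old element $a$ lies below $v_{t}$ exactly when $a\leq w_{t}$. Here $a\wedge v_{t}=a\wedge w_{t}$, and each $v_{t}$ has at most two facets.

For every $T\subseteq\{0,\dots,m-1\}$ of size $\ell_{r-1}+1$, the induction hypothesis supplies a lattice $K_{T}$ for the lattice $L_{T}=\dn v_{\max T}$ and the chain $(v_{t})_{t\in T}$. Starting from $N$, glue on the lattices $K_{T}$ one at a time, each along $L_{T}$, and add a new top after every gluing. These tops have two facets each. Call the resulting lattice $N_{1}$, and let $N_{2}$ be a copy of it with $N_{1}\cap N_{2}=N$.

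Glue $N_{1}$ and $N_{2}$ along $N$, glue the result to $L$ along $\dn w_{m-1}$, and add a top $x$. This is the lattice $K$. The three facets of $x$ are $w_{m}$ and the tops of $N_{1}$ and $N_{2}$.

Suppose that $(F_{1},\dots,F_{k})$ is reversing on $K$, and that $F_{j}$ is pinned for all $j$ in a set $J$ of size $k-r$. For $j\in J$, condition (\ref{pin}) with $t=m$ shows that the dominant facet of $x$ for $F_{j}$ is $w_{m}$. Hence $F_{j}(v_{t})\leq F_{j}(x)$ for all $t$. So each of the $r\ell_{r-1}+1$ elements $v_{t}$ exceeds $x$ in one of the other $r$ functions. It follows that there are an index $i\notin J$ and a set $T$ of size $\ell_{r-1}+1$ with
\[
F_{i}(v_{t})>F_{i}(x)\quad\text{for all }t\in T.
\]
Every facet of $x$ has no element of $N_{1}-N$ below it, or no element of $N_{2}-N$. By Proposition \ref{test} and symmetry, we may assume that $F_{i}\leq F_{i}(x)$ on $N_{1}-N$.

Restrict the tuple to the ideal $K_{T}$ of $N_{1}$, where it is still reversing. Since $K_{T}-L_{T}\subseteq N_{1}-N$, the function $F_{i}$ is pinned along $(v_{t})_{t\in T}$, with the elements $v_{t}$ themselves in the role of $a$. Each $F_{j}$ with $j\in J$ is pinned along this chain too. Indeed, for consecutive indices $t'<t$ in $T$, the element $a$ of (\ref{pin}) satisfies $a\leq v_{t}$ and $a\nleq v_{t'}$, and $K_{T}-L_{T}\subseteq K-L$. Thus $k-r+1$ members are pinned on $K_{T}$, contrary to the choice of $K_{T}$.
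\end{proof}

\section{Conclusion}

On a convex geometry of VC-dimension $d$, every set function is a sum of $d$ minima of monotone linkage functions, and $d$ cannot be lowered. The same holds for its ideals, with their own degree in place of $d$. Omitting any one of the three conditions that characterize convex geometries destroys every bound in terms of the degree.

Two natural cases are left open. We do not know whether $q$ is bounded on chain systems of degree two with the heritage property, or whether $q=d$ for the chain system of connected induced subgraphs of every graph.

\end{document}
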